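# Defending Graphs Against Critical Node Structures by Deleting Edges: A Trichotomy for Linear Node Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additional edges never make a graph more vulnerable to the removal of individual nodes. They can make it more vulnerable to the removal of cliques, stars, or paths, because they enlarge those structures. We ask how far a defender can undo this effect by deleting edges in advance. For a small fixed $\varepsilon>0$, the defender's subgraph must retain, after any attack with $b$ structures, the connectivity that the original $n$-node graph retains after the worst removal of $\varepsilon n$ nodes, up to an additive $\varepsilon$. Connectivity is the normalized size of the largest component or the normalized number of connected node pairs. We determine the order of the largest $b$ that can always be guaranteed, for every class of connected structures closed under taking connected induced subgraphs. There are exactly three possibilities: $\Theta(n)$, as for cliques; $\Theta(n/\sqrt{\log n})$, as for stars; and zero, as for paths. The limit for stars comes from graphs that resist the removal of up to $n/4$ nodes almost as well as complete graphs do, although every one of their subgraphs is broken apart by $O(n/\sqrt{\log n})$ stars.

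**Keywords** critical node problem; critical node structures; network interdiction; network design; sparsification; concentration of measure.

## 1 Introduction and Motivation

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes. For $S\subseteq V$, we write $G[S]$ for the subgraph induced by $S$, $G-S$ for $G[V\setminus S]$, and $\delta_G(S)$ for the set of edges with exactly one end in $S$. The set $\mathcal N_G(S)$ consists of the nodes outside $S$ that have a neighbor in $S$. Given edge weights $x$, the total weight of an edge set $F$ is $x(F)$. A *pruning* of $G$ is a spanning subgraph of $G$, not necessarily connected. A *star* consists of a hub, some of its neighbors (the leaves), and the edges from the hub to the leaves. Logarithms written $\log$ have base two.

The critical node problem asks for a limited number of nodes whose removal does the greatest harm to connectivity [2]. Walteros, Veremyev, Pardalos, and Pasiliao [21] extended it to attackers who remove whole *node structures*, such as cliques or stars. Their model describes failures that spread from a node to its neighbors or through a tightly knit group.

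This extension has a feature that the node problem lacks: the edges that hold the graph together also define the attacker's options. A complete graph is the best possible network against critical nodes, yet one clique or one star erases it. An operator who expects spreading failures may therefore gain by switching links off. This suggests the question studied here.

*If a graph is robust against critical nodes, can it be pruned so that it is equally robust against critical structures?*

The removal of closed neighborhoods has been studied through neighbor connectivity [11], isolation numbers [4, 5], and separators covered by few balls [7]. We are not aware of work that optimizes resistance to such attacks over the prunings of a given graph. The closest results fall into three groups.

First, Chekuri and Chuzhoy [6] show that a graph of treewidth $k$ has a subgraph of maximum degree three and treewidth $\Omega(k/\operatorname{polylog}k)$. Stars in that subgraph are small, but the theorem leaves the exponent unspecified and does not control component sizes. Second, Olesker-Taylor and Zanetti [18] and Kwok, Lau, and Tung [13] compare node expansion with the best spectral gap obtainable by reweighting edges. The geometric examples in [13], like the hypercube example of Feige, Hajiaghayi, and Lee [10], show that passing from node cuts to edge weights has a cost. Our defender, however, may keep any number of edges at a node. Third, Delcourt and Ferber [9] find well-connected bipartite spanning subgraphs, with a loss logarithmic in $n$.

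Our contributions are the following. (1) We classify all types of connected structures closed under connected induced subgraphs, taking as benchmark the removal of a small fixed fraction of the nodes. (2) We show that, against this benchmark, pruning limits the attacker's advantage to a constant factor for cliques and to a factor $O(\sqrt{\log n})$ for stars. (3) We prove that the factor $\sqrt{\log n}$ is unavoidable, whatever degrees the pruning has. This rests on a concentration inequality in which changing a coordinate by a bounded ratio costs nothing. (4) We determine the exact order for stars with a prescribed maximum number of leaves, the variant used in the experiments of [21].

## 2 Problem Definition

A *structure type* $\mathcal F$ is a nonempty class of connected graphs that is closed under isomorphism and under taking connected induced subgraphs. Cliques, stars, and paths are structure types, each containing the one-node graph. A *$b$-attack* on a graph $H$ is a collection $\mathcal K$ of at most $b$ subgraphs of $H$ that belong to $\mathcal F$. It removes the set $V(\mathcal K)$ of all their nodes.

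We use the two connectivity measures of [21], normalized by the original number $n$ of nodes.

**Size of the largest component (LC):** $f(G')$ is the number of nodes in a largest component of $G'$, divided by $n$.

**Number of connected node pairs (CNP):** $f(G')$ is the number of node pairs joined by a path in $G'$, divided by $\binom n2$.

For either measure, the benchmark is the optimal value of the critical node problem,
$$f^\varepsilon(G)=\min\{f(G-X):X\subseteq V,\ |X|\le\varepsilon n\}.$$

**Problem 1 (Defensive Pruning)**

INSTANCE: A graph $G$, a structure type $\mathcal F$, a number $\varepsilon>0$, and an integer $b\ge0$.

QUESTION: Is there a pruning $H$ of $G$ such that every $b$-attack $\mathcal K$ on $H$ satisfies
$$f(H-V(\mathcal K))\ge f^\varepsilon(G)-\varepsilon\,?\tag{1}$$

Let $B_{\mathcal F}(n,\varepsilon)$ be the largest $b\le n$ for which the answer is yes for every $n$-node graph.

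**Example 1** Let $G$ be complete, with $n$ even. Pruning it to $K_{n/2,n/2}$ leaves only cliques with at most two nodes, but two stars still erase the graph. Pruning it to a cubic expander handles both attackers, since $b$ cliques or stars then leave a component with $n-O(b)$ nodes.

The example suggests that cliques and stars are equally easy to defend against. Our main result shows that this is false in general.

**Theorem 1** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix a structure type $\mathcal F$, a number $\varepsilon\in(0,\varepsilon_0]$, and either the LC or the CNP measure.*

*(a) If $\mathcal F$ excludes some path and some star, then $B_{\mathcal F}(n,\varepsilon)=\Theta(n)$.*

*(b) If $\mathcal F$ excludes some path and contains all stars, then $B_{\mathcal F}(n,\varepsilon)=\Theta(n/\sqrt{\log n})$.*

*(c) If $\mathcal F$ contains all paths, then $B_{\mathcal F}(n,\varepsilon)=0$ for all sufficiently large $n$.*

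*The same conclusions hold if the structures in an attack must be induced, pairwise disjoint, or both. The implied constants depend only on $\mathcal F$ and $\varepsilon$.*

Section 3 gives the defenses and Section 4 the matching attacks. All proofs are in the Appendix.

## 3 Defensive Prunings

### 3.1 Defending Against Critical Cliques

Against cliques, it suffices to color the nodes at random and delete the monochromatic edges.

**Theorem 2** *Let $\varepsilon\in(0,1)$ and $t=\lceil4^{4/\varepsilon}\rceil$. Every graph $G$ has a $t$-colorable pruning $H$ with the following property. For every $Y\subseteq V$, there is a set $X\supseteq Y$ with $|X|\le|Y|+\varepsilon n$ such that each component of $G-X$ is contained in a component of $H-Y$.*

Thus any attack on $H$ with $b$ cliques is matched, for both measures, by an attack on $G$ with at most $tb+\varepsilon n$ nodes.

### 3.2 Defending Against Critical Stars

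A bounded chromatic number does not limit the size of stars, so we bound the degrees instead.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. Every graph $G$ has a set $X$ of at most $\varepsilon n$ nodes and a pruning $H$ of maximum degree at most $K$ such that*
$$|\delta_H(S)|\ge\frac{\min\{|U\cap S|,|U\setminus S|\}}{K\sqrt{\log n}}\tag{2}$$
*whenever $S\subseteq V$ and $U$ is the node set of a component of $G-X$ with $|U|\ge\varepsilon n$.*

The pruning is built in three steps. The first produces a backbone in which the ends of an edge of $G$ are electrically close, unless one of them lies in a small exceptional set. Edges have unit resistance, and nodes in different components are at infinite effective resistance. The greedy argument is akin to the determinant argument used in online row sampling [8].

**Proposition 1** *For every integer $D\ge1$, a graph $G$ has a pruning $H_1$ of maximum degree at most $D$ and a set $X_1$ of at most $10n/D$ nodes such that the ends of every edge of $G-X_1$ have effective resistance at most one in $H_1$.*

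The second step finds a fractional design. Call a graph on node set $U$ a *$\psi$-expander* if $|\mathcal N(A)|\ge\psi|A|$ for all $A\subseteq U$ with $|A|\le|U|/2$. We use the following consequence of the work of Arora, Rao, and Vazirani [1]. See [10] for this form and [19] for the underlying notion of average distortion.

**Fact 1** *There is an absolute constant $C_0$ such that, for every $\ell_1$ pseudometric $\phi$ on a set $U$ of $m\ge2$ points, some $g:U\to\mathbb R$ satisfies $|g(u)-g(v)|\le\phi(u,v)$ for all $u,v$, and*
$$\sum_{\{u,v\}\subseteq U}|g(u)-g(v)|\ge\frac1{C_0\sqrt{\log m}}\sum_{\{u,v\}\subseteq U}\phi(u,v).$$

**Proposition 2** *Let $\psi>0$ and $q=\lceil1+1/\psi\rceil$. A $\psi$-expander on a set $U$ of $m\ge2$ nodes has edge weights $x\ge0$ with $x(\delta(v))\le1$ for all $v$ and*
$$x(\delta(S))\ge\frac{\min\{|S|,|U\setminus S|\}}{4qC_0\sqrt{\log m}}\qquad\text{for all }S\subseteq U.$$

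This proposition is a minimax form of the argument in [10].

The third step rounds the weights, with the backbone absorbing the error. We use the following theorem of Kyng, Luh, and Song [14], which builds on Marcus, Spielman, and Srivastava [16]. Related roundings in network design appear in [12, 15].

**Fact 2** *Let $\xi_1,\dots,\xi_m$ be independent real random variables with finite supports, let $w_1,\dots,w_m$ be real vectors, and put $\sigma^2=\|\sum_i\operatorname{Var}(\xi_i)(w_iw_i^{\top})^2\|$, where $\|\cdot\|$ is the operator norm. There are values $z_i$ in the supports of the $\xi_i$ with $\|\sum_i(z_i-\mathbb E\xi_i)w_iw_i^{\top}\|\le4\sigma$.*

**Proposition 3** *Let $H_1$ be a pruning of $G$ of maximum degree at most $D$. Let $x\ge0$ satisfy $x(\delta_G(v))\le1$ for all $v$, and suppose that the ends of every edge of positive weight have effective resistance at most one in $H_1$. Then $G$ has a pruning $H$ of maximum degree at most $D+512$ with $|\delta_H(S)|\ge x(\delta_G(S))/3$ for all $S\subseteq V$.*

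## 4 Limits of Pruning

### 4.1 Attacks with Critical Stars

The defender is not obliged to keep degrees bounded. High degrees create more routes, and a mixture of degrees might conceivably outperform Theorem 3. The next result rules this out.

**Theorem 4** *For every $\eta\in(0,1/20]$ there is a constant $C$ such that, for all sufficiently large $n$, some bipartite $n$-node graph $G$ has both of the following properties.*

*(i) For every set $X$ of at most $n/4$ nodes, $G-X$ has a component with at least $n-|X|-3\eta n$ nodes.*

*(ii) Every pruning of $G$ contains at most $Cn/\sqrt{\log n}$ disjoint induced stars whose removal leaves no component with more than $\eta n$ nodes.*

The nodes of $G$ are labeled by points of the cube $[-1,1]^d$. For nonzero reals $s,t$ and $a>1$, define
$$c_a(s,t)=\begin{cases}0&\text{if }1/a\le t/s\le a,\\ \max\{|s|,|t|\}&\text{otherwise.}\end{cases}$$
Adjacent nodes will have labels of bounded total cost. Property (i) follows from the next inequality, whose bound does not depend on $d$. Its proof uses the coupling method of Marton [17] and Talagrand [20].

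**Proposition 4** *If $A,A'\subseteq[-1,1]^d$ are measurable and each has uniform probability at least $\eta>0$, then there are points $p\in A$ and $p'\in A'$, with nonzero coordinates, such that $\sum_{j=1}^dc_4(p_j,p'_j)\le32\ln(1/\eta)$.*

This cost has two further features. Because bounded ratios are free, coordinates can be rounded to signed powers of two. A label then needs only $O(d)$ bits, so we can take $d=\Theta(\log n)$. Because changing the sign of a large coordinate is expensive, the edges meeting a greedily chosen star with $\Delta$ leaves change signs in only $O(\Delta\sqrt d)$ coordinates. This linear dependence on $\Delta$ lets one attack handle all degrees at once.

### 4.2 Attacks with Critical Paths

For paths, the classical depth-first search separator defeats every pruning.

**Theorem 5** *There is a constant $C_1$ such that, for all sufficiently large $n$, some $n$-node graph $G$ has both of the following properties. For every $X\subseteq V$, a largest component of $G-X$ has at least $n-C_1(|X|+1)$ nodes. Every pruning of $G$ has an induced path whose removal leaves no component with more than $n/2+2$ nodes.*

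## 5 Examples: Other Structures and Stars of Bounded Size

Theorem 1 reduces the analysis of a structure type to checking whether it contains all paths and all stars. Connected $s$-plexes, in which each node is nonadjacent to at most $s-1$ others, fall under case (a) for every fixed $s$. Connected complete bipartite graphs and connected cographs fall under case (b). Trees and arbitrary connected subgraphs fall under case (c).

Stars with a fixed maximum number of leaves fall under case (a). The following result describes the passage to case (b) as that number grows.

**Corollary 1** *Fix $\varepsilon\in(0,\varepsilon_0]$ and either measure. Let $\mathcal S_\kappa$ be the type of stars with at most $\kappa$ leaves. For all sufficiently large $n$ and uniformly in $\kappa\ge0$,*
$$B_{\mathcal S_\kappa}(n,\varepsilon)=\Theta\!\left(\frac{n}{\min\{\kappa+1,\sqrt{\log n}\}}\right).$$

In the worst case, therefore, leaving the graph untouched is optimal up to a constant factor as long as $\kappa=O(\sqrt{\log n})$. Beyond that point, the pruning of Theorem 3 is optimal up to a constant factor.

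## 6 Concluding Remarks

Cliques, stars, and paths represent the only three ways in which a structure type can respond to defensive pruning, when the benchmark is a small fixed fraction of the nodes. The first two call for different defenses. On the graphs of Theorem 4, a pruning of maximum degree $D$ is broken apart by $O(Dn/\sqrt{\log n})$ individual nodes, so an optimal defense against cliques must keep unbounded degrees.

Two limitations remain. Our constants depend on $\varepsilon$, and we do not determine the corresponding orders for benchmarks of $o(n)$ nodes. Also, Theorem 3 is an existence result, and we make no claim about the time needed to compute its pruning.

## Appendix

### A Mathematical Proofs

**Proof of Theorem 1.** We deduce the theorem from Theorems 2–5. The defenses below work against arbitrary attacks, and the attacks use disjoint induced structures. All the stated variants are therefore covered.

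Suppose that $\mathcal F$ excludes the path on $\ell$ nodes. Shortest paths are induced, so every member of $\mathcal F$ has diameter less than $\ell$. A member of maximum degree at most $D$ thus has at most $(D+1)^\ell$ nodes.

(a) Suppose that $\mathcal F$ also excludes the star with $s$ leaves. Take $H$ and $t$ from Theorem 2, applied with $\varepsilon/2$. A structure in $H$ is $t$-colorable and has no induced star with $s$ leaves. Its degrees are therefore less than $ts$, and it has at most $(ts)^\ell$ nodes. If $b\le\varepsilon n/(2(ts)^\ell)$, a $b$-attack removes a set $Y$ of at most $\varepsilon n/2$ nodes. The set $X$ of Theorem 2 then has at most $\varepsilon n$ nodes, and $f(H-Y)\ge f(G-X)\ge f^\varepsilon(G)$. Hence $B_{\mathcal F}(n,\varepsilon)=\Omega(n)$, and the upper bound is trivial.

(b) Take $X$, $H$, and $K$ from Theorem 3, applied with $\varepsilon/2$. A $b$-attack removes a set $Y$ with $|Y|\le b(K+1)^\ell$. Let $U$ be a component of $G-X$ with at least $\varepsilon n/2$ nodes. Discard from $U$ the nodes of $Y$, and the nodes of every component $Q$ of $H-Y$ with $|Q\cap U|\le|U|/2$. The sets $\delta_H(Q)$ are disjoint and consist of edges meeting $Y$. By (2), we discard at most
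$$\gamma=|Y|\bigl(1+K^2\sqrt{\log n}\bigr)$$
nodes. The remaining nodes of $U$ lie in a single component of $H-Y$.

There are at most $2/\varepsilon$ such sets $U$, and discarding one node lowers either measure by at most $2/n$. Ignoring the smaller components of $G-X$ lowers either measure by at most $\varepsilon/2$. Therefore
$$f(H-Y)\ge f(G-X)-\frac\varepsilon2-\frac{4\gamma}{\varepsilon n}.$$
Inequality (1) holds when $\gamma\le\varepsilon^2n/8$, which gives $B_{\mathcal F}(n,\varepsilon)=\Omega(n/\sqrt{\log n})$.

Conversely, take $G$ from Theorem 4 with $\eta=1/20$. For $\varepsilon\le1/20$, removing at most $\varepsilon n$ nodes leaves a component with at least $0.8n$ nodes, so $f^\varepsilon(G)\ge0.64-o(1)$. In every pruning, $O(n/\sqrt{\log n})$ stars reduce $f$ to at most $1/20$, which violates (1).

(c) Take $G$ from Theorem 5, and choose $\varepsilon_0\le1/20$ with $C_1\varepsilon_0\le1/5$. Again $f^\varepsilon(G)\ge0.64-o(1)$. In every pruning, one path reduces $f$ to at most $1/2+o(1)$, which violates (1). □

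**Proof of Theorem 2.** Color the nodes independently and uniformly with $t$ colors, and let $H$ keep the edges whose ends have different colors. Consider the pairs $(A,A')$ of disjoint node sets between which $G$ has a matching with at least $\varepsilon n/4$ edges. For each such pair, $H$ has no edge between $A$ and $A'$ with probability at most $t^{-\varepsilon n/4}\le4^{-n}$. There are at most $3^n$ pairs, so we can fix a coloring for which every such pair is joined in $H$.

Given $Y$, let $M$ be a maximal matching among the edges of $G-Y$ that join different components of $H-Y$. By assigning these components at random to two sides, we find sets $A,A'$ joined by at least $|M|/2$ edges of $M$ and by no edge of $H$. Hence $|M|<\varepsilon n/2$. Put $X=Y\cup V(M)$. By maximality, no edge of $G-X$ joins different components of $H-Y$. □

**Proof of Proposition 1.** Start with no edges. While some edge of $G$ has ends of current degree less than $D$ and current effective resistance greater than one, add that edge.

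Let $\tau$ be the number of maximal spanning forests of the current graph. Initially $\tau=1$. An edge that joins two components leaves $\tau$ unchanged, and this happens fewer than $n$ times. Any other edge multiplies $\tau$ by $1+R>2$, where $R$ is the effective resistance between its ends; this follows from the matrix-tree theorem. If the process reached $5n$ edges, we would have
$$16^n<\tau\le\binom{5n}{n}\le(5e)^n,$$
which is false. The final graph $H_1$ therefore has fewer than $5n$ edges. Let $X_1$ be its set of nodes of degree $D$. Then $|X_1|\le10n/D$, and the stopping rule gives the resistance bound. □

**Proof of Proposition 2.** Let $\mathcal P$ be the polytope of edge weights $x\ge0$ with $x(\delta(v))\le1$ for all $v$.

**Claim 1** *For every $g:U\to\mathbb R$, some $x\in\mathcal P$ satisfies*
$$\sum_{uv}x_{uv}|g(u)-g(v)|\ge\frac1{2qm}\sum_{\{u,v\}\subseteq U}|g(u)-g(v)|.$$

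*Proof.* Order the nodes by $g$. Let $A$ consist of the first $\lfloor m/2\rfloor$ nodes and $A'$ of the last $\lfloor m/2\rfloor$. Join a source to $A$, and $A'$ to a sink, by unit-capacity arcs. Give each node capacity $q$ and each edge infinite capacity.

A finite cut consists of a node set $Z$ and some number $r$ of unit arcs. It splits $U\setminus Z$ into two sets with no edge between them. One contains all but at most $r+|Z|$ nodes of $A$, and the other contains all but at most $r+|Z|$ nodes of $A'$. By expansion, the smaller set has at most $|Z|/\psi$ nodes. Thus $|A|\le r+q|Z|$.

By the max-flow min-cut theorem, there are paths matching $A$ to $A'$ with at most $q$ paths through each node. Let $x_e$ be the number of these paths that use $e$, divided by $2q$. Then $x\in\mathcal P$. If $\theta$ is a median of $g$, the triangle inequality gives
$$2q\sum_{uv}x_{uv}|g(u)-g(v)|\ge\sum_{A'}g-\sum_Ag=\sum_{v\in U}|g(v)-\theta|\ge\frac1m\sum_{\{u,v\}\subseteq U}|g(u)-g(v)|.\qquad\square$$

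Write $\beta(S)=\min\{|S|,|U\setminus S|\}$, and let $(\lambda_S)$ be a probability distribution on the nonempty proper subsets of $U$. The $\ell_1$ pseudometric
$$\phi(u,v)=\sum_S\frac{\lambda_S}{\beta(S)}\,|\mathbf 1_S(u)-\mathbf 1_S(v)|$$
has sum at least $m/2$ over all pairs, because $|S||U\setminus S|\ge\beta(S)m/2$. Apply Claim 1 to the map $g$ of Fact 1. We obtain $x\in\mathcal P$ with
$$\sum_S\lambda_S\frac{x(\delta(S))}{\beta(S)}=\sum_{uv}x_{uv}\phi(u,v)\ge\frac1{4qC_0\sqrt{\log m}}.$$
By the minimax theorem, a single $x\in\mathcal P$ achieves this bound for every $S$. □

**Proof of Proposition 3.** For each edge $e=uv$ of positive weight, put $b_e=\mathbf 1_u-\mathbf 1_v$ and $a_e=(\mathbf 1_u+\mathbf 1_v)/\sqrt2$. Let $L$ be the Laplacian of $H_1$, and let $M=L+\sum_ex_eb_eb_e^{\top}$. Each $b_e$ lies in the range of $L$, so $M$ and $L$ have the same kernel. Writing $+$ for the pseudoinverse, we get $b_e^{\top}M^+b_e\le b_e^{\top}L^+b_e\le1$.

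Define $w_e=\bigl((M^+)^{1/2}b_e,\ a_e\bigr)\in\mathbb R^{2n}$, so that $\|w_e\|^2\le2$. The matrix $\sum_ex_ew_ew_e^{\top}$ is positive semidefinite. Its first diagonal block has norm at most one by the definition of $M$. So does its second, because $x(\delta_G(v))\le1$ for all $v$. The whole matrix therefore has norm at most two.

Let the variables $\xi_e\in\{\lfloor256x_e\rfloor,\lceil256x_e\rceil\}$ be independent with means $256x_e$. Their variances are at most their means, so $\sigma^2\le256\cdot2\cdot2=32^2$. Fact 2 gives integers $0\le z_e\le256$ with
$$\Bigl\|\sum_e(z_e-256x_e)w_ew_e^{\top}\Bigr\|\le128.\tag{3}$$
Let $H$ consist of $H_1$ and the edges with $z_e>0$.

Testing (3) on the vector $(0,\mathbf 1_v)$ gives $z(\delta_G(v))\le256x(\delta_G(v))+256\le512$, which proves the degree bound. Testing it on $(M^{1/2}\mathbf 1_S,0)$ gives
$$256x(\delta_G(S))-z(\delta_G(S))\le128\bigl(|\delta_{H_1}(S)|+x(\delta_G(S))\bigr).$$
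Hence $128x(\delta_G(S))\le z(\delta_G(S))+128|\delta_{H_1}(S)|\le384|\delta_H(S)|$. □

**Proof of Theorem 3.** Apply Proposition 1 with $D=\lceil20/\varepsilon\rceil$, so that $|X_1|\le\varepsilon n/2$. Put $\psi=\varepsilon/(2+2\log(1/\varepsilon))$.

Starting from $G-X_1$, repeat the following step as long as possible. Find a component $U$ with $|U|\ge\varepsilon n$ and a set $A\subseteq U$ with $|A|\le|U|/2$ and $|\mathcal N_{G[U]}(A)|<\psi|A|$. Remove $\mathcal N_{G[U]}(A)$ and charge $\psi$ to each node of $A$.

Whenever a node is charged, the size of its component at least halves. Each node is thus charged at most $1+\log(1/\varepsilon)$ times, and at most $\varepsilon n/2$ nodes are removed. Let $X$ consist of these nodes and $X_1$.

Every component of $G-X$ with at least $\varepsilon n$ nodes is now a $\psi$-expander. Inequality (2) is trivial for a single node. Apply Proposition 2 to each of the other such components, and give all remaining edges weight zero. The resulting weights are supported on $G-X_1$, so Proposition 3 applies. It gives (2) with $K=\max\{D+512,\,12qC_0\}$. □

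**Proof of Proposition 4.** Let $P$ be a uniformly random point of $A$. Let $\nu_j$ be the conditional law of $P_j$ given $P_1,\dots,P_{j-1}$, and let $F_j$ be its distribution function, which is continuous. Put $Z_j=2F_j(P_j)-1$. Given $P_1,\dots,P_{j-1}$, the variable $Z_j$ has the uniform law $\mu$ on $[-1,1]$. Hence $Z$ is uniform on the cube.

Let $\theta_j$ be the total variation distance between $\nu_j$ and $\mu$. The distribution function of $\mu$ is $(s+1)/2$, so $|P_j-Z_j|\le2\theta_j$. If $c_2(s,t)>0$, then $\max\{|s|,|t|\}\le2|s-t|$. Thus $c_2(P_j,Z_j)$ is at most $4\theta_j$, and it vanishes unless $|Z_j|\le4\theta_j$. The latter event has conditional probability at most $4\theta_j$. By Pinsker's inequality,
$$\mathbb E\bigl[c_2(P_j,Z_j)\mid P_1,\dots,P_{j-1}\bigr]\le16\theta_j^2\le8\,\mathrm{KL}(\nu_j\,\|\,\mu).$$
The chain rule for relative entropy now gives
$$\mathbb E\sum_jc_2(P_j,Z_j)\le8\ln\frac1{\mu^d(A)}\le8\ln\frac1\eta.$$

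Couple a uniform point $P'$ of $A'$ with $Z$ in the same way, taking $P$ and $P'$ conditionally independent given $Z$. All coordinates are nonzero almost surely. For nonzero reals $s,t,z$, we have
$$c_4(s,t)\le2c_2(s,z)+2c_2(t,z).$$
To see this, suppose that $c_4(s,t)=|s|\ge|t|$. If $c_2(s,z)>0$, then $c_2(s,z)\ge|s|$. Otherwise $|z|\ge|s|/2$ and $c_2(t,z)>0$, so $c_2(t,z)\ge|s|/2$.

It follows that $\mathbb E\sum_jc_4(P_j,P'_j)\le32\ln(1/\eta)$, and some outcome satisfies the bound. □

**Proof of Theorem 4.** Put $d=\lfloor(\log n)/8\rfloor$ and $\rho=64\ln(1/\eta)$. For $s\ne0$, let $\pi(s)=\operatorname{sign}(s)\,2^{\lceil\log|s|\rceil}$. This map preserves signs, is monotone, commutes with multiplication by four, and satisfies $|\pi(s)|<2|s|$. Therefore
$$c_4(\pi(s),\pi(t))\le2c_4(s,t).\tag{4}$$

Applying $\pi$ to each coordinate of a uniform point of $[-1,1]^d$ gives a random *label* $u$, which has probability $\omega(u)=\prod_j(|u_j|/4)$. Call $u$ *typical* if $\omega(u)\ge2^{-4d}$ and
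$$|\{j:|u_j|\le t\}|\le2td\quad\text{for every }t\in\{1,\tfrac12,\tfrac14,\dots\}\text{ with }t\ge d^{-1/2}.\tag{5}$$

**Claim 2** *A random label is typical with probability $1-o(1)$, and there are at most $\sqrt n$ typical labels.*

*Proof.* For $i\ge0$, we have $|u_j|=2^{-i}$ with probability $2^{-i-1}$. Thus $-\log\omega(u)$ is a sum of $d$ independent, identically distributed variables of mean three. It exceeds $4d$ with probability $o(1)$.

The count in (5) is binomial with mean $td$. By Chebyshev's inequality, it exceeds $2td$ with probability at most $1/(td)$. These probabilities sum to at most $2/\sqrt d$. Finally, there are at most $2^{4d}\le\sqrt n$ labels with $\omega(u)\ge2^{-4d}$. □

For each typical label $u$, create $\lfloor\omega(u)n/2\rfloor$ left nodes and equally many right nodes with that label. We write $v_j$ for the $j$th coordinate of the label of a node $v$. Join a left node $v$ to a right node $w$ when
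$$\sum_jc_4(v_j,w_j)\le\rho.\tag{6}$$
By Claim 2, each side has $n/2-o(n)$ nodes. Add $o(n)$ isolated nodes to obtain an $n$-node graph $G$.

**Claim 3** *The graph $G$ satisfies (i).*

*Proof.* The labels occurring in a set of at least $\eta n$ nodes on one side have total probability at least $\eta$. By Proposition 4 and (4), any $\eta n$ left nodes and any $\eta n$ right nodes are joined by an edge.

Let $|X|\le n/4$. For large $n$, each side of $G-X$ has at least $3\eta n$ nodes. Consider a union of components of $G-X$ with at least $\eta n$ left nodes. It misses fewer than $\eta n$ of the remaining right nodes. It therefore has at least $\eta n$ right nodes and misses fewer than $\eta n$ of the remaining left nodes. In particular, it has more than $2\eta n$ left nodes.

If every component had fewer than $\eta n$ left nodes, a minimal such union would have fewer than $2\eta n$, a contradiction. Hence a single component misses fewer than $2\eta n+o(n)$ nodes of $G-X$. □

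Now let $H$ be any pruning of $G$. While edges remain, choose a node of maximum degree $\Delta_i\ge1$ in the current graph. Let $S_i$ be the star formed by this hub and all its current neighbors, and let $E_i$ be the set of current edges meeting $S_i$. Then remove the nodes of $S_i$.

The stars $S_i$ are disjoint, so $\sum_i\Delta_i\le n$. They are induced because $G$ is bipartite. The sets $E_i$ partition the edges of $H$. Every edge of $E_i$ meets a leaf of $S_i$, and each leaf has current degree at most $\Delta_i$, so $|E_i|\le\Delta_i^2$.

Say that coordinate $j$ *splits* $S_i$ if some edge $vw\in E_i$ has $v_jw_j<0$.

**Claim 4** *At most $4(1+\rho)\Delta_i\sqrt d$ coordinates split $S_i$.*

*Proof.* This is immediate if $\Delta_i\ge\sqrt d$. Otherwise, let $t$ be the power of two in $[\Delta_i/\sqrt d,\,2\Delta_i/\sqrt d)$, so that $d^{-1/2}\le t\le1$. Let $h$ be the hub. By (5), at most $2td\le4\Delta_i\sqrt d$ coordinates have $|h_j|\le t$.

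Suppose that $|h_j|>t$ and that $j$ splits $S_i$ through an edge $vw$, where $v$ is a leaf. If $c_4(h_j,v_j)>0$, then this cost exceeds $t$. Otherwise $|v_j|\ge t/4$, and the sign change gives $c_4(v_j,w_j)\ge t/4$. In both cases, some edge of $E_i$ costs at least $t/4$ in coordinate $j$.

By (6), the edges of $E_i$ have total cost at most $\rho\Delta_i^2$. There are therefore at most $4\rho\Delta_i^2/t\le4\rho\Delta_i\sqrt d$ such coordinates. □

By Claim 4, a coordinate splits at most $4(1+\rho)n/\sqrt d$ stars on average. Let $r=\lceil\log(1/\eta)\rceil$, which is at most $d$ for large $n$. Choose the $r$ coordinates that split the fewest stars, and remove from $H$ every star split by one of them. This uses at most
$$4r(1+\rho)n/\sqrt d=O\bigl(n/\sqrt{\log n}\bigr)$$
stars.

Every surviving edge belongs to a set $E_i$ whose star was not removed. Its ends therefore have the same signs in all $r$ chosen coordinates. Each sign pattern has probability $2^{-r}$, so it is carried by at most $2^{-r}n\le\eta n$ nodes. This proves (ii). □

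**Proof of Theorem 5.** There is a constant $h>0$ such that, for every large even $N$, some cubic graph $\Gamma$ on $N$ nodes satisfies $|\delta_\Gamma(S)|\ge h|S|$ whenever $|S|\le N/2$ [3]. Take $N=2\lfloor n/5\rfloor$, subdivide every edge once, and add at most four isolated nodes to obtain $G$.

Given $X$, delete from $\Gamma$ each edge that has an end or its subdivision node in $X$. At most $3|X|$ edges are deleted. The resulting components with at most $N/2$ nodes therefore contain at most $6|X|/h$ nodes in total. Discard from $G-X$ these nodes, the subdivision nodes adjacent to them, and the added isolated nodes. The remaining nodes lie in one component of $G-X$, and there are at least $n-4-|X|-24|X|/h$ of them.

Now let $H$ be a pruning of $G$. If no component has more than $n/2$ nodes, any single node serves as the path. Otherwise, take a depth-first search tree of the largest component. The nodes whose subtrees have more than $n/2$ nodes form a path $P$ starting at the root. Every non-tree edge joins a node to one of its ancestors, so all components of $H-V(P)$ have at most $n/2$ nodes.

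If $P$ has at most two nodes, it is induced. Otherwise, note that every chord of $P$ meets a subdivision node. Such a node has degree at most two, so it must be an end of $P$. Dropping the ends of $P$ that are subdivision nodes therefore gives an induced path. Each dropped node has at most one surviving neighbor, so no component grows by more than two nodes. □

**Proof of Corollary 1.** The choice $H=G$ satisfies (1) for $b=\lfloor\varepsilon n/(\kappa+1)\rfloor$. Theorem 1(b), applied to the type of all stars, gives $b=\Omega(n/\sqrt{\log n})$ independently of $\kappa$. Together these prove the lower bound.

For the upper bound, let $H$ be a pruning of the graph of Theorem 4 with $\eta=1/20$. Remove a maximal collection of disjoint stars with exactly $\kappa$ leaves. There are at most $n/(\kappa+1)$ of them, and every remaining node has degree less than $\kappa$.

Apply the attack from the proof of Theorem 4 to the remaining graph, treating the removed nodes as isolated. Its stars avoid the removed nodes and have fewer than $\kappa$ leaves. In total, at most $n/(\kappa+1)+Cn/\sqrt{\log n}$ disjoint induced stars reduce $f$ to at most $1/20$. As in the proof of Theorem 1(b), this violates (1). □
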